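# A short proof of strong convergence for the modified and relaxed hybrid steepest-descent method

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified and relaxed hybrid steepest-descent (MRHSD) method is a three-step iteration for the variational inequality VI(F, K) in a real Hilbert space. Here K is the nonempty fixed point set of a nonexpansive mapping T, and F is Lipschitz and strongly monotone on the range of T. Haiwen Xu proved in 2012 that the method converges strongly when the outer relaxation parameter stays away from 0 and 1, the inner ones tend to 1, and the outer step sizes tend to 0, have infinite sum and dominate the inner ones. We give a short, self-contained proof of this theorem. One inequality shows that the iterates eventually enter each ball about the solution and stay there. The proof needs no preliminary bound on the iterates, no estimate for consecutive iterates and no lemma on real sequences.

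**Keywords:** hybrid steepest-descent method, variational inequalities, strong convergence, nonexpansive mapping

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality $VI(F,K)$ asks for a point $x^*$ with

$$x^*\in K,\qquad \langle F(x^*),\,z-x^*\rangle\ge 0\quad\forall z\in K. \tag{1}$$

When projecting onto $K$ is expensive, one can work instead with a nonexpansive mapping $T$ whose fixed point set is $K$. This is the hybrid steepest-descent method of Deutsch and Yamada [1,2], studied further by H. K. Xu and Kim [3]. Three-step relaxed versions were analysed by Ding et al. [4] and Yao et al. [5], and the MRHSD method was introduced in [6].

Our subject is the main convergence theorem for the MRHSD method, due to Haiwen Xu [7, Theorem 2]; see [8] for a later variant of the method. The proof in [7] first quotes the boundedness of the iterates from [6]. It then estimates consecutive differences at all three levels of the iteration and applies Suzuki's lemma [9] to get $x_{n+1}-x_n\to0$. From this it derives $x_n-Tx_n\to0$ and a limit superior inequality. It concludes with Yamada's contraction estimate [2] and H. K. Xu's lemma on recursive inequalities [10].

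Consecutive differences can be avoided for related iterations. Relevant work includes that of Yamada and Ogura [11], Hirstoaga [12], and Cegielski and Zalas [13]; see [14] for an overview. The shortest such route known to us, and the closest to ours, is that of Maingé [15,16]. One proves boundedness, derives an energy inequality, and distinguishes two cases according to whether the distance to the solution is eventually monotone. Saejung and Yotkaew [17] packaged the case distinction as a lemma on real sequences. More recent treatments of Halpern-type iterations rely on general convergence theorems [18] or on another sequence lemma [19].

We prove the full theorem of [7] without the boundedness stage, the case distinction or a sequence lemma. The device is to fix $\varepsilon>0$ and measure every error against

$$r_n=\max\{\|x_n-x^*\|,\varepsilon\}$$

rather than against a bound for the whole sequence. We show that $\|x_{n+1}-x^*\|$ is smaller than $r_n$ by a definite amount for all large $n$. On the indices where our estimate might fail to give this, one inequality yields boundedness, a vanishing fixed point residual and a violation of (1).

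Several ingredients are borrowed. Keeping the negative term in the convexity identity, and applying weak compactness only along indices where descent fails, are ideas found in [15-17]. Trapping the iterates in a ball is classical for subgradient methods with diminishing steps [20]. Our contribution is to combine these ideas through the scale $r_n$, which makes the other stages unnecessary.

Section 2 gives the assumptions and two elementary facts. Section 3 proves the theorem. Section 4 specializes it to the implementation proposed in [7], and Section 5 compares the proofs.

## 2 Preliminaries

Throughout, $T:H\to H$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and $K=\mathrm{Fix}(T)\ne\emptyset$. We assume that there are $\kappa,\eta>0$ such that

$$\|F(u)-F(v)\|\le\kappa\|u-v\|,\qquad \langle F(u)-F(v),u-v\rangle\ge\eta\|u-v\|^2\qquad\forall u,v\in T(H). \tag{2}$$

This holds in particular when $F$ is Lipschitz and strongly monotone on $H$; Remark 2 discusses the domain. As in [7], we take as given that (1) has a solution $x^*$. Its existence and uniqueness under (2) are classical, since $K\subset T(H)$.

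Expanding the inner products gives the convexity identity

$$\|\alpha u+(1-\alpha)v\|^2=\alpha\|u\|^2+(1-\alpha)\|v\|^2-\alpha(1-\alpha)\|u-v\|^2. \tag{3}$$

Our only lemma is the demiclosedness principle, which we include with its standard proof (cf. Opial [21]).

**Lemma 1** *If a bounded sequence $\{u_n\}$ converges weakly to $z$ and $\|u_n-Tu_n\|\to0$, then $z\in K$.*

*Proof.* We have $\|u_n-Tz\|\le\|u_n-Tu_n\|+\|u_n-z\|$. Together with weak convergence, this gives

$$\|z-Tz\|^2=\lim_{n\to\infty}\left(\|u_n-Tz\|^2-\|u_n-z\|^2\right)\le0. \qquad\square$$

## 3 Convergence theorem

We recall the method and the hypotheses on its parameters.

**Algorithm** [6,7] Let $t,\rho,\gamma>0$, $\{\alpha_n\}\subset[0,1)$, $\{\beta_n\},\{\gamma_n\}\subset[0,1]$ and $\{\lambda_n\},\{\lambda_n'\},\{\lambda_n''\}\subset(0,1)$. Given $x_0\in H$, define

$$\begin{aligned}
\bar x_n&=\gamma_nx_n+(1-\gamma_n)\left[Tx_n-\lambda''_{n+1}\gamma F(Tx_n)\right],\\
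\tilde x_n&=\beta_nx_n+(1-\beta_n)\left[T\bar x_n-\lambda'_{n+1}\rho F(T\bar x_n)\right],\\
x_{n+1}&=\alpha_n\bar x_n+(1-\alpha_n)\left[T\tilde x_n-\lambda_{n+1}tF(T\tilde x_n)\right].
\end{aligned}$$

The further restriction $t,\rho,\gamma<2\eta/\kappa^2$ imposed in [7] will not be needed.

**Condition A** (Condition 3.2 of [7])

1. $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\ \beta_n\to1$, $\ \gamma_n\to1$;
2. $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;
3. $\max\{\lambda_n',\lambda_n''\}\le\lambda_n$ for all $n\ge1$.

**Theorem 1** [7, Theorem 2] *Let $T$ and $F$ be as in Section 2, and suppose that Condition A holds. Then for every $x_0\in H$ the sequence $\{x_n\}$ converges in norm to the solution $x^*$ of $VI(F,K)$.*

*Proof.* Replace $T$ by $T(\cdot+x^*)-x^*$, replace $F$ by $F(\cdot+x^*)$, and subtract $x^*$ from all iterates. The algorithm and the hypotheses keep their form, so we may assume $x^*=0$. Put $b=F(0)$. Since $T0=0$, nonexpansiveness and (2) give, for every $x\in H$,

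$$\|Tx\|\le\|x\|,\qquad \|F(Tx)\|\le\kappa\|x\|+\|b\|,\qquad \langle F(Tx),Tx\rangle\ge\eta\|Tx\|^2+\langle b,Tx\rangle. \tag{4}$$

Fix $\varepsilon>0$ and set

$$r_n=\max\{\|x_n\|,\varepsilon\},\qquad h_n=t\lambda_{n+1},\qquad \mu_n=(1-\alpha_n)h_n.$$

By Condition A, $h_n\to0$, $h_n=O(\mu_n)$ and $\sum_n\mu_n=\infty$. The symbols $O$ and $o$ refer to $n\to\infty$ with $\varepsilon$ fixed, and for vectors they refer to the norm. We do not assume that $\{r_n\}$ is bounded. Note that $\|b\|=O(r_n)$, because $r_n\ge\varepsilon$.

**Step 1. The basic inequality.** By (4), $F(Tx_n)=O(r_n)$. Since $(1-\gamma_n)\lambda''_{n+1}=o(h_n)$,

$$\bar x_n=\gamma_nx_n+(1-\gamma_n)Tx_n+o(h_nr_n).$$

In particular $\bar x_n=O(r_n)$, so $F(T\bar x_n)=O(r_n)$, and in the same way

$$\tilde x_n=\beta_nx_n+(1-\beta_n)T\bar x_n+o(h_nr_n).$$

As $T$ does not increase norms and $\beta_n,\gamma_n\to1$, these two formulas give

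$$\|\bar x_n\|,\ \|\tilde x_n\|\le(1+o(h_n))\,r_n,\qquad \tilde x_n-\bar x_n=o(r_n). \tag{5}$$

Write $v_n=T\tilde x_n$ and $y_n=v_n-h_nF(v_n)$. Once $2\eta h_n\le1$, it follows from (4) and (5) that

$$\begin{aligned}
\|y_n\|^2&\le(1-2\eta h_n)\|v_n\|^2-2h_n\langle b,v_n\rangle+h_n^2\|F(v_n)\|^2\\
&\le(1-2\eta h_n+o(h_n))\,r_n^2-2h_n\langle b,v_n\rangle .
\end{aligned}$$

Applying (3) to $x_{n+1}=\alpha_n\bar x_n+(1-\alpha_n)y_n$ and using (5), we get

$$\|x_{n+1}\|^2\le(1-2\eta\mu_n+o(h_n))\,r_n^2-2\mu_n\langle b,v_n\rangle-\alpha_n(1-\alpha_n)\|\bar x_n-y_n\|^2 .$$

The term $o(h_n)$ is eventually at most $\eta\mu_n/2$. Hence, for all large $n$,

$$\|x_{n+1}\|^2\le(1-\eta\mu_n)\,r_n^2-\mu_nD_n,\qquad D_n:=\frac\eta2r_n^2+\frac{\alpha_n}{h_n}\|\bar x_n-y_n\|^2+2\langle b,v_n\rangle. \tag{6}$$

**Step 2. $D_n\ge0$ for all large $n$.** Otherwise there is a subsequence along which

$$\frac\eta2r_n^2+\frac{\alpha_n}{h_n}\|\bar x_n-y_n\|^2<-2\langle b,v_n\rangle. \tag{7}$$

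We work along this subsequence. The right side of (7) is $O(r_n)$, so the first term on the left forces $r_n$ to be bounded. The second term is then bounded too. Since $\alpha_n/h_n\to\infty$, we get $\bar x_n-y_n\to0$. By (4) and (5),

$$\tilde x_n-T\tilde x_n=(\tilde x_n-\bar x_n)+(\bar x_n-y_n)-h_nF(v_n)\to0 .$$

Pass to a further subsequence along which the bounded vectors $\tilde x_n$ converge weakly to some $z$. Then $z\in K$ by Lemma 1, and $v_n=T\tilde x_n$ also converges weakly to $z$. Now (7) and (1) give the contradiction

$$0<\frac\eta2\varepsilon^2\le-2\langle b,z\rangle\le0 .$$

**Step 3. $\|x_n\|\le\varepsilon$ for all large $n$.** By Steps 1 and 2, there is $N$ such that

$$\|x_{n+1}\|^2\le\max\{\|x_n\|^2,\varepsilon^2\}-\eta\varepsilon^2\mu_n\qquad\forall n\ge N. \tag{8}$$

If $\|x_n\|>\varepsilon$ for all $n\ge N$, summing (8) contradicts $\sum_n\mu_n=\infty$. Thus $\|x_m\|\le\varepsilon$ for some $m\ge N$, and (8) gives $\|x_n\|\le\varepsilon$ for all $n\ge m$ by induction. Since $\varepsilon>0$ was arbitrary, $x_n\to0=x^*$. $\square$

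**Remark 1** Nonexpansiveness was used only for the first inequality in (4) and for Lemma 1. The same proof therefore works when $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in K$, provided that $T$ satisfies the statement of Lemma 1 and the other hypotheses are kept. In other words, $T$ may be quasi-nonexpansive with $I-T$ demiclosed at $0$.

**Remark 2** In [7] the assumptions on $F$ are displayed with the quantifier $x,y\in K$. They are used, through Lemma 7 of that paper, at arbitrary points of $T(H)$, which is why we state them as in (2). Assuming them on $K$ alone is not enough.

To see this, take $H=\mathbb R$, $F(x)=-x$ and $Tx=x-P_{[-1,1]}x$, where $P$ denotes the metric projection. Then $K=\{0\}$, on which both inequalities hold trivially with $\kappa=\eta=1$. Choose $t=\rho=\gamma=1$, $\alpha_n=1/2$, $\beta_n=\gamma_n=1$ and $\lambda_n=\lambda_n'=\lambda_n''=3/(n+4)$. Condition A holds, but $x_0=6$ produces $x_n=n+6$.

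## 4 The MRHSD method on an intersection of two sets

Theorem 1 covers the implementation proposed in [7, Section 4]. We include the standard verification.

**Corollary 1** *Let $K_1,K_2\subset H$ be closed convex sets with $K_1\cap K_2\ne\emptyset$, and let $T=P_{K_1}P_{K_2}$. If (2) and Condition A hold, then $\{x_n\}$ converges in norm to the solution of $VI(F,K_1\cap K_2)$.*

*Proof.* The mapping $T$ is nonexpansive and fixes every point of $K_1\cap K_2$. Conversely, let $Tx=x$, so that $x\in K_1$. For $p\in K_1\cap K_2$, the projection inequality gives

$$\|x-p\|^2\le\|P_{K_2}x-p\|^2\le\|x-p\|^2-\|x-P_{K_2}x\|^2,$$

so $x\in K_2$. Hence $\mathrm{Fix}(T)=K_1\cap K_2$, and Theorem 1 applies. $\square$

## 5 Conclusions and discussions

We have derived the strong convergence theorem of [7] from the single estimate (6). Beyond elementary Hilbert space algebra, the proof uses only Lemma 1 and the fact that bounded sequences have weakly convergent subsequences.

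The table compares the stages of the three arguments. Its middle column describes the method of [15-17], which was developed for other iterations. Applied to the MRHSD method, it would also need estimates like (5) for the two inner steps.

| Stage | Proof in [7] | Method of [15-17] | Section 3 |
|---|---|---|---|
| Preliminary boundedness, by contraction and induction | yes (quoted) | yes | no |
| Consecutive differences and Suzuki's lemma | yes | no | no |
| Cases on eventual monotonicity, directly or inside a lemma | no | yes | no |
| Auxiliary lemma on real sequences | yes | yes | no |
| Estimate of the squared distance | yes | yes | yes |
| Weak compactness and demiclosedness | yes | yes | yes |

Step 2 uses the hypothesis $\liminf\alpha_n>0$. We make no claim about the earlier theorem of [6], quoted in [7] under Condition 3.1, in which $\alpha_n\to0$. Like the original proof, ours gives no rate of convergence.
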